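# On the limits of uniform predictive probability matching

Claude

*Autonomous unpublished manuscript*

**Abstract:** A prior is uniformly predictive matching if it removes the $O(n^{-1})$ term from the coverage error of every posterior predictive quantile. Sweeting [arXiv:0805.3073] suggested that such priors are rare outside transformation models. We give a lower bound and an example that show how far this is true. First we consider all exponential families on an interval that have a smooth canonical statistic, a smooth positive carrier density and an open set of natural parameters. Up to a change of variable, only four types have such a prior: normal location, normal location-scale, gamma scale, and exponential power scale with an even exponent. In all the others, including all with three or more parameters, every regular prior has an error of order $n^{-1}$ at some level, at every parameter value outside a fixed null set. Secondly, for every $p\ge2$ we construct a smooth $p$-parameter model whose symmetries can move only one parameter. In this model the uniform prior has error $O(e^{-cn})$, uniformly over all levels and over compact sets of parameters. Thus matching to all orders does not force a transitive group.

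## Contents

1. Introduction
2. Review of the matching equation
3. UPMPs: exponential families
4. UPMPs: matching to all orders without a transitive group
5. Discussion

Appendix: Proof of Lemma 3.4

## 1. Introduction

A Bayesian prediction limit has a frequentist interpretation when its coverage probability is close to its posterior predictive probability. If a group of increasing transformations of the data acts simply transitively on the parameter, the right Haar prior makes the two probabilities equal [8]. In a general regular model with $n$ independent observations they differ by $O(n^{-1})$, and the leading term was calculated in [4]. A prior that removes this term at every level is called a *uniformly predictive matching prior* (UPMP).

For a scalar parameter, a UPMP can only be Jeffreys' prior [4]. Sweeting [9] proved uniqueness in every dimension and gave a formula for the only possible candidate. These results do not say which models have a UPMP. Sweeting reports a one-parameter example from [4] as lacking a suitable group, notes that he could find no such example with two parameters, and suggests that UPMPs are rare outside transformation models.

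This leaves two questions. Can non-existence be proved throughout a large class of models? And how accurate can matching be without a transitive group?

Section 3 answers the first question for smooth exponential families of any dimension on an interval. Only four types of family have a UPMP, and in each of them matching is exact. In every other family there is a lower bound of order $n^{-1}$, valid at almost every parameter value, whose constant does not depend on the prior.

The closest precedent is Lindley's theorem [6] that, among continuous one-parameter natural exponential families, the fiducial distribution is a posterior only in the normal and gamma cases. Multiparameter results for conditionally reducible families are in [10], and a one-parameter classification for prediction under logarithmic loss is in [2]. Ferguson [5] classified exponential families that are assumed to have a location or scale parameter. Here we assume no group structure, no reducibility and no bound on the dimension.

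Section 4 answers the second question. For each $p\ge2$ we give a smooth model, not a transformation model even locally, in which the error is exponentially small on compact parameter sets. This replaces the $o(n^{-1})$ error considered in [4] and [9]. We know of no earlier example of quantile matching to all orders in a regular model without a locally transitive group. Section 5 describes what remains open.

## 2. Review of the matching equation

We follow the notation of [9], including the summation convention. "Smooth" means $C^\infty$. Let $X_1,X_2,\ldots$ be independent, with distribution function $F(x;\theta)$ and positive density $f(x;\theta)$ on a fixed interval $I$. The parameter ranges over an open set $\Omega\subset\mathbb R^p$. Write $l=\log f$ and $\partial_t=\partial/\partial\theta_t$. Subscripts on $F$, $f$ and $l$ denote parameter derivatives, and primes denote derivatives in $x$. The information matrix is $g=(g_{st})$, with inverse $(g^{st})$.

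Given a prior $\pi$ and data $d=(X_1,\ldots,X_n)$, let $\bar F$ be the posterior predictive distribution function and $q(\pi,\alpha,d)$ its $1-\alpha$ quantile. We measure the coverage error by
$$\Delta_n(\theta,\pi)=\sup_{0<\alpha<1}\bigl|P_\theta\{X_{n+1}>q(\pi,\alpha,d)\}-\alpha\bigr|.$$
This is the Kolmogorov distance between the law of $\bar F(X_{n+1})$ and the uniform law.

Let $q(\theta,\alpha)$ be the $1-\alpha$ quantile of $F(\cdot;\theta)$, and put $\mu_t(\theta,\alpha)=-F_t(q(\theta,\alpha);\theta)$. Under the regularity conditions of [4],
$$P_\theta\{X_{n+1}>q(\pi,\alpha,d)\}=\alpha-\frac{\partial_s(g^{st}\mu_t\pi)}{n\pi}+o(n^{-1}).\tag{2.1}$$
We call a positive, continuously differentiable prior *regular* if (2.1) holds for each $\theta$ and $\alpha$. A UPMP is a positive solution of
$$\partial_s(g^{st}\mu_t\pi)=0\quad\text{for all }\theta\text{ and }\alpha.\tag{2.2}$$
Its existence is unaffected by smooth changes of variable or parameter.

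Since $\partial_sq(\theta,\alpha)=-F_s/f$, the coefficient of $n^{-1}$ in (2.1) is the value at $x=q(\theta,\alpha)$ of
$$b^tF_t+g^{st}(F_{st}-F_sl_t),\tag{2.3}$$
where $b^t=\pi^{-1}\partial_s(\pi g^{st})$. The prior enters only through $b$. Define
$$\Gamma(\theta)=\inf_{b\in\mathbb R^p}\ \sup_{x\in I}\ \bigl|b^tF_t+g^{st}(F_{st}-F_sl_t)\bigr|\in[0,\infty].$$
Every regular prior then satisfies
$$\liminf_{n\to\infty}n\,\Delta_n(\theta,\pi)\ge\Gamma(\theta).\tag{2.4}$$

## 3. UPMPs: exponential families

Let $I$ be an open interval, bounded or not, and let
$$f(x;\theta)=h(x)\exp\{\theta\cdot T(x)-\psi(\theta)\},\qquad x\in I.\tag{3.1}$$
We assume that $h>0$ and $T=(T_1,\ldots,T_p)$ are smooth, and that $1,T_1,\ldots,T_p$ are linearly independent on $I$. They may be dependent on subintervals. Let $\mathcal N$ be the interior of the natural parameter space, assumed non-empty, and let $m=\nabla\psi$.

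**Theorem 3.1.** *The family (3.1) has a UPMP if a smooth diffeomorphism $y=y(x)$ turns it, up to parameterisation, into one of the following:*

1. *the normal family with unknown mean and known variance;*
2. *the gamma family with unknown scale and known shape;*
3. *the family with densities proportional to $\exp(-\beta y^k)$ on $\mathbb R$, where $\beta>0$ is unknown and $k$ is a known positive even integer;*
4. *the normal family with unknown mean and variance.*

*In every other case, $\Gamma(\theta)>0$ outside a relatively closed subset of $\mathcal N$ of Lebesgue measure zero. In particular, there is then no UPMP on any non-empty open $\Omega\subset\mathcal N$.*

We begin by simplifying the matching equation. Let $\mathcal E$ be the span of $1,T_1,\ldots,T_p$, and put
$$\kappa=h'/h,\qquad W=f^{-1}(F_1,\ldots,F_p)^{\mathsf T},\qquad R=T'\cdot g^{-1}W.$$
Because $F_t'=(T_t-m_t)f$,
$$W'+(\kappa+\theta\cdot T')W=T-m.\tag{3.2}$$

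Suppose that $\Gamma(\theta)=0$. A finite-dimensional space of functions is closed under pointwise limits, so (2.3) vanishes identically in $x$ for some $b$. Differentiating in $x$ and using $l_{st}=-g_{st}$ gives $R=b\cdot(T-m)-p$. Hence
$$R(\cdot;\theta)\in\mathcal E.\tag{3.3}$$

Condition (3.3) says that every determinant with rows $(1,T(x_i),R(x_i;\theta))$, $1\le i\le p+2$, vanishes. Each such determinant is real-analytic on the connected set $\mathcal N$. The set on which (3.3) holds is therefore either relatively closed and null, or all of $\mathcal N$.

*Until the end of the proof we assume that (3.3) holds throughout $\mathcal N$.* We must show that the family is on the list.

Let $r\ge1$ be the largest integer for which $T',\ldots,T^{(r)}$ are linearly independent at some point. Let $J$ be a component of the open set of such points, and let $K$ be its closure in $I$. On $J$, the derivative $T^{(r+1)}$ is a linear combination of $T',\ldots,T^{(r)}$ with smooth coefficients. By uniqueness for linear differential equations, a vector orthogonal to these $r$ derivatives at one point of $J$ is orthogonal to $T'$ throughout $J$. Thus
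$$T=T_0+BS\quad\text{on }K,$$
where $B$ is a constant $p\times r$ matrix of rank $r$ and $S$ is smooth. The vectors $S',\ldots,S^{(r)}$ are independent on $J$ and dependent on $K\setminus J$. Restricted to $K$, the space $\mathcal E$ has basis $1,S_1,\ldots,S_r$.

For $\eta\in\mathbb R^r$ define $D_\eta w=w'+(\kappa+\eta\cdot S')w$. With $Y=B^{\mathsf T}g^{-1}W$ and $\eta=B^{\mathsf T}\theta$, relations (3.2) and (3.3) give, on $K$,
$$S'\cdot Y\in\mathcal E,\qquad D_\eta Y=(B^{\mathsf T}g^{-1}B)S+B^{\mathsf T}g^{-1}(T_0-m).\tag{3.4}$$

**Lemma 3.2.** *The components of $Y(\cdot;\theta)$, $\theta\in\mathcal N$, span a finite-dimensional space $\mathcal V$ of smooth functions on $K$. For every non-zero $\eta\in\mathbb R^r$, the space $\mathcal E$ on $K$ has a subspace of codimension one whose elements all have the form $(\eta\cdot S')w$ with $w\in\mathcal V$.*

*Proof.* Put $u_j=S^{(j)}\cdot Y$. For $\eta=B^{\mathsf T}\theta$, the product rule gives
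$$u_{j+1}=u_j'+\kappa u_j+(\eta\cdot S')u_j-S^{(j)}\cdot D_\eta Y.\tag{3.5}$$
By (3.4), $u_1$ and the components of $D_\eta Y$ lie in $\mathcal E$. By induction, each $u_j$ lies in a finite-dimensional space that does not depend on $\theta$. On $J$ we recover $Y$ from $u_1,\ldots,u_r$ by inverting a matrix that does not depend on $\theta$. This proves finite-dimensionality on $J$, and hence on $K$ by continuity.

Consider the linear map $w\mapsto D_\eta w$ modulo $\mathcal E$, defined on $\mathcal V$. It takes values in a fixed finite-dimensional space, and its matrix is affine in $\eta$. Since $B^{\mathsf T}g^{-1}B$ is non-singular, (3.4) shows that the components of $Y$ are $r$ independent elements of its kernel when $\eta=B^{\mathsf T}\theta$.

Its rank is therefore at most $\dim\mathcal V-r$ on the open set $B^{\mathsf T}\mathcal N$. Minors are polynomials, so this bound holds for every $\eta\in\mathbb R^r$. It also passes to the limit
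$$\lim_{\lambda\to\infty}\lambda^{-1}D_{\lambda\eta}w=(\eta\cdot S')w.$$
Hence $(\eta\cdot S')w\in\mathcal E$ for all $w$ in some $r$-dimensional subspace of $\mathcal V$. Multiplication by $\eta\cdot S'$ is injective, because independence of $S',\ldots,S^{(r)}$ prevents this function from vanishing on a subinterval. As $\mathcal E$ has dimension $r+1$, the result follows. □

**Lemma 3.3.** *If $r\ge2$, then $r=p=2$ and $J=I$.*

*Proof.* Let $\eta\ne0$. At a zero of $\eta\cdot S'$ in $K$, evaluation annihilates the hyperplane in Lemma 3.2. Evaluations at two zeros are thus proportional on $\mathcal E$, and they agree on constants. Therefore
$$\eta\cdot S'(x_0)=\eta\cdot S'(x_1)=0\quad\Longrightarrow\quad S(x_0)=S(x_1).\tag{3.6}$$
At a double zero, evaluation of the derivative annihilates the same hyperplane. It is then a multiple of evaluation, and the multiple is zero because derivatives of constants vanish. Therefore
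$$\eta\cdot S'(x_1)=\eta\cdot S''(x_1)=0\quad\Longrightarrow\quad S'(x_1)=0.\tag{3.7}$$

If $r\ge3$, take $x_1\in J$ and $\eta$ orthogonal to $S'(x_1)$ and $S''(x_1)$. This contradicts (3.7), so $r=2$.

Suppose that $x_1\in K\setminus J$. Then $S'(x_1)$ and $S''(x_1)$ are dependent, and (3.7) gives $S'(x_1)=0$. For any $x_0\in J$, choose $\eta$ orthogonal to $S'(x_0)$. By (3.6), $S(x_0)=S(x_1)$. Thus $S$ is constant, which is impossible. Hence $J=I$, and independence of $1,T_1,\ldots,T_p$ gives $p=2$. □

The next lemma is proved in the Appendix.

**Lemma 3.4.** *If $r=p=2$ and $J=I$, the family is of type 4.*

*Proof of Theorem 3.1.* Each listed family is a location, scale or location-scale model. Its right Haar prior satisfies (2.2) by Theorem 3.1 of [9]. For the converse, the lemmas leave only the case $r=1$. Fix $\theta\in\mathcal N$.

We first show that $p=1$. This is clear if $J=I$. Otherwise write (3.4) as
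$$S'Y=L(S),\qquad (Yf)'=(aS+c)f,$$
where $a>0$ and $L$ is affine and not identically zero. At an endpoint $x_1\in I$ of $J$ we have $S'(x_1)=0$, so $L(S(x_1))=0$. As $S$ is strictly monotone on $K$, there is only one such endpoint.

Normalise so that $S(x_1)=0$ and $S>0$ on $J$. Then $L(S)=\beta S$ with $\beta\ne0$, and integration gives
$$f=C\,S^{\gamma-1}e^{aS/\beta}|S'|\quad\text{on }J,\qquad \gamma=c/\beta.$$
Integrability forces $\gamma>0$. Since $f(x_1)>0$, it follows that $S$ is asymptotic to a positive multiple of $|x-x_1|^{1/\gamma}$ as $x\to x_1$. By smoothness, $k=1/\gamma$ is an integer, and the first non-zero derivative of $T$ at $x_1$ is $T^{(k)}(x_1)$, which is parallel to $B$.

Thus $x_1$ is an isolated zero of $T'$. The same argument applies to the component on its other side. The two components cover $I\setminus\{x_1\}$, and $T$ maps both into the same line. Hence $p=1$.

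Now put $M=F_1$. Then $M$ tends to zero at both ends of $I$, and
$$M'=(T-m)f,\qquad T'M=L(T)f$$
for another non-zero affine function $L$.

If $L$ is constant, then $T'$ has no zero and $M=C\exp\{(T-m)^2/(2L)\}$. The boundary conditions force $L<0$ and $T(I)=\mathbb R$. The density of $y=T(x)$ is $|M/L|$, which is normal.

If $L$ is not constant, an affine change of $T$ makes $T'M=-Tf$. On any interval where $TT'\ne0$,
$$|M|=C|T|^me^{-T},\qquad f=C|T|^{m-1}e^{-T}|T'|.$$
Suppose that $T'$ has no zero. Since $M(x)$ is the covariance of $T(X_1)$ and $1\{X_1\le x\}$, we have $T'M<0$. Hence $T>0$ and $m>0$. The boundary conditions force $T(I)=(0,\infty)$, so $T(X_1)$ has a gamma distribution.

Suppose instead that $T'$ has the single zero $x_1$ found above. Then $T(x_1)=0$ and $m=1/k$, and the boundary conditions force $T\to+\infty$ at both ends. So $k$ is even, and $y=\operatorname{sgn}(x-x_1)T^{1/k}$ is a smooth diffeomorphism onto $\mathbb R$. Its density is a multiple of $\exp(-y^k)$ on each half-line, and continuity makes the multiples equal.

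Exponential tilting by $T$ gives types 1, 2 and 3 in these three cases respectively. □

**Example 1.** For type 4, the curve traced by $T$ is a parabola. The two-parameter gamma, beta and inverse Gaussian families have canonical statistics $(x,\log x)$, $(\log x,\log(1-x))$ and $(x,1/x)$. None traces a parabola, so the right side of (2.4) is positive almost everywhere in each case. The same conclusion holds for every family (3.1) with $p\ge3$.

## 4. UPMPs: matching to all orders without a transitive group

Theorem 3.1 might suggest that sufficiently accurate matching always forces a transitive group. We now show that it does not. The construction inserts one model into an interval on which another has constant density. The likelihood then factorises through a cut, in the sense of [1].

Put $v(x)=x$ for $x\le1/2$, $v(x)=0$ for $x\ge1$, and
$$v(x)=\frac{x}{1+\exp\{(1-x)^{-1}-(x-1/2)^{-1}\}},\qquad 1/2<x<1.$$
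This function is smooth on $\mathbb R$ and positive on $(0,1)$. Let $\phi_t$ be its flow, so that $\partial\phi_t/\partial t=v(\phi_t)$ and $\phi_0(x)=x$. Each $\phi_t$ is an increasing diffeomorphism of $[0,1]$, and $\phi_t(x)-x$ vanishes to infinite order at $x=1$. With $\delta=1/12$,
$$\phi_t(x)=e^tx\qquad(0\le x\le2\delta,\ |t|\le1).$$

Define distribution functions on $[0,1]$ by $F^{(1)}(x;\theta_1)=\phi_{\theta_1}(x)$ and
$$F^{(p)}(x;\theta)=\begin{cases}\delta e^{\theta_1}F^{(p-1)}(x/\delta;\theta_2,\ldots,\theta_p),&0\le x\le\delta,\\ \phi_{\theta_1}(x),&\delta<x\le1.\end{cases}\tag{4.1}$$
The two expressions agree to infinite order at $\delta$. The density is therefore smooth and strictly positive on $[0,1]\times[-1,1]^p$. We take $\Omega=(-1,1)^p$.

A *local symmetry* is a diffeomorphism $\sigma$ between open subsets of $\Omega$ such that some bimeasurable bijection of $[0,1]$ carries $P_\theta$ to $P_{\sigma(\theta)}$ for every $\theta$ in the domain of $\sigma$. The bijection need not be monotone.

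**Theorem 4.1.** *Let $p\ge2$, and let $\pi$ be the uniform prior on $\Omega$ in the model (4.1).*

*(a) The model is identifiable, $g$ is non-singular, and $\pi$ is a UPMP.*

*(b) Every local symmetry leaves $\theta_1,\ldots,\theta_{p-1}$ unchanged.*

*(c) For each $\varepsilon\in(0,1)$ there is $c=c(p,\varepsilon)>0$ such that*
$$\Delta_n(\theta,\pi)\le4p\,e^{-cn}\qquad\text{for all }n\ge0\text{ and }\theta\in[-1+\varepsilon,1-\varepsilon]^p.$$

*Proof.* (a) Write $F=F^{(p)}$ and $w_j=\delta^j\exp(\theta_1+\cdots+\theta_j)$, with $w_0=1$. Since $F(\delta^j;\theta)=w_j$ for $j\le p$, the model is identifiable. Also $w_j<w_{j-1}/4$. Differentiation of (4.1) gives
$$F_j=w_{j-1}\,v(F/w_{j-1}),\qquad l_j=v'(F/w_{j-1}).\tag{4.2}$$

If $i<j$, then $l_i=1$ wherever $l_j\ne0$, so $g_{ij}=\mathrm E_\theta l_j=0$. Thus $g$ is diagonal, with $j$th entry $w_{j-1}\int_0^1v'(u)^2du>0$. By (4.2), $\mu_j=-w_{j-1}v\{(1-\alpha)/w_{j-1}\}$. Neither this function nor the $j$th entry of $g$ depends on $\theta_j$. Hence a constant prior satisfies (2.2).

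(b) The variable $U=F(X_1;\theta)$ is uniform. On $(1/2,1)$ the function $v'$ is analytic and non-constant, so its level sets there are null. By (4.2), the law of the score vector has exactly $p$ atoms. The $j$th is the vector with $j$ ones followed by zeros, and the masses are
$$a_j=w_{j-1}/2-w_j\quad(j<p),\qquad a_p=w_{p-1}/2.$$
For $j<p$ we have $a_j>w_{j-1}/4>w_j>a_{j+1}$. The unordered set of masses therefore determines their order. It then determines $w_1,\ldots,w_{p-1}$, and hence $\theta_1,\ldots,\theta_{p-1}$.

A local symmetry preserves likelihood ratios almost everywhere. On differentiating, we see that the score laws at $\theta$ and $\sigma(\theta)$ differ by a non-singular linear map. They have the same atom masses, which proves (b).

(c) We use induction, starting at $p=1$. Write $\Delta_n^{(p)}$ for the error in the $p$-parameter model. The bound is trivial for $n=0$.

Let $p=1$, $n\ge1$ and $z(x)=\int_{1/2}^xdu/v(u)$. Then $z$ maps $(0,1)$ onto $\mathbb R$, and $z(X_i)=z(U_i)-\theta$ with the $U_i$ independent and uniform. This is a location model with a bounded positive density, defined for all real $\theta$. Let $\Pi^*$ be the posterior under Lebesgue measure on $\mathbb R$, and let $\bar F^*$ be its predictive distribution function.

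We use the classical identity for location models ([7]; see also [8]). A shift-invariant function of the parameter and $X_1,\ldots,X_{n+1}$ has the same law under this posterior as it has under $P_\theta$ given the differences $z(X_i)-z(X_1)$, $i\le n$. In particular, $\bar F^*(X_{n+1})$ is exactly uniform under $P_\theta$.

Put $\hat\theta=-z(X_{(\lceil n/2\rceil)})$, using the order statistics of $d$, and let $\vartheta$ denote the parameter under the posterior. The same identity and Hoeffding's inequality give
$$\mathrm E_\theta\,\Pi^*(|\vartheta-\hat\theta|\ge\varepsilon/2\mid d)=P_\theta(|\theta-\hat\theta|\ge\varepsilon/2)\le2e^{-2cn}$$
for some $c=c(\varepsilon)>0$. When $|\theta|\le1-\varepsilon$, the posterior mass $\omega=\Pi^*(|\vartheta|\ge1\mid d)$ therefore has mean at most $4e^{-2cn}$.

The posterior under $\pi$ is $\Pi^*$ conditioned on $(-1,1)$, so $\sup_x|\bar F(x)-\bar F^*(x)|\le\omega$. Taking $s=2e^{-cn}$ and applying Markov's inequality,
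$$\Delta_n^{(1)}\le s+P_\theta(\omega>s)\le4e^{-cn}.$$

Now let $p\ge2$, and write $\tilde\theta=(\theta_2,\ldots,\theta_p)$. The likelihood is
$$\prod_{i\le n}f^{(1)}(X_i;\theta_1)\prod_{i\le n:\,X_i\le\delta}f^{(p-1)}(X_i/\delta;\tilde\theta).$$
Thus $\theta_1$ and $\tilde\theta$ are independent under the posterior. Let $\bar F^{(1)}$ be the one-parameter predictive distribution function computed from $d$. Let $\bar F^{(p-1)}$ be the $(p-1)$-parameter one, computed from the $N$ values $X_i/\delta$ with $i\le n$ and $X_i\le\delta$. Then
$$\bar F(x)=\begin{cases}\bar F^{(1)}(\delta)\,\bar F^{(p-1)}(x/\delta),&x\le\delta,\\ \bar F^{(1)}(x),&x>\delta.\end{cases}\tag{4.3}$$
The function $\bar F^{(1)}$ satisfies the same formula with $\bar F^{(p-1)}$ replaced by the identity.

Condition on $\mathcal C=(\max(X_i,\delta):i\le n+1)$. This vector has the same law under $F^{(p)}(\cdot;\theta)$ as under $F^{(1)}(\cdot;\theta_1)$. It determines $N$. It also determines $\bar F^{(1)}$, because $f^{(1)}$ is constant in $x$ on $[0,\delta]$.

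If $X_{n+1}>\delta$, the predictive distribution function evaluated at $X_{n+1}$ is the same function of $\mathcal C$ in both models. If $X_{n+1}\le\delta$, it is $\bar F^{(1)}(\delta)$ times a random factor. In the one-parameter model this factor is conditionally uniform. In the $p$-parameter model the rescaled observations in $[0,\delta]$ are conditionally independent with law $F^{(p-1)}(\cdot;\tilde\theta)$. The conditional law of the factor is therefore at Kolmogorov distance $\Delta_N^{(p-1)}(\tilde\theta)$ from uniform. Averaging over $\mathcal C$ gives
$$\Delta_n^{(p)}(\theta)\le\Delta_n^{(1)}(\theta_1)+\mathrm E_\theta\,\Delta_N^{(p-1)}(\tilde\theta).$$

Finally, $N$ is binomial with success probability $w_1\ge\delta/e$, so
$$\mathrm E_\theta\,e^{-cN}\le\exp\{-n\delta e^{-1}(1-e^{-c})\}.$$
Decreasing $c$ completes the induction. □

The example also applies to highest predictive density regions. Choose $\Lambda>\sup|l'|$ and observe $e^{\Lambda X_i}$ in place of $X_i$. Every density in the model, and hence every predictive density, is then strictly decreasing on $[1,e^\Lambda]$. The highest predictive density regions are one-sided intervals, so their coverage errors obey the bound in (c).

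## 5. Discussion

Among the families (3.1), first-order uniform quantile matching gives nothing beyond the exact matching already supplied by invariance. The lower bound cannot be avoided by tailoring the prior to the true parameter, since $\Gamma(\theta)$ is minimised over all $b$. In particular, it applies to the local priors proposed in Section 5 of [9], if they are regular and are centred at the true value. We have not treated curved exponential families or vector observations.

Among general smooth models, Theorem 4.1 rules out any polynomial lower bound at interior parameter values that rests only on the absence of a transitive group. The matching in that theorem is not exact, by the argument of [3] for unbiased Bayes estimators. Suppose that it were exact for all $\theta$, at some $n$ and $\alpha$. Under the joint law of $\theta$ and $d$, the variable
$$\zeta=F\{q(\pi,\alpha,d);\theta\}-(1-\alpha)$$
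would have mean zero given $\theta$ and also given $d$. The non-negative variable $\zeta\{q(\pi,\alpha,d)-q(\theta,\alpha)\}$ would then have mean zero, so the two quantiles would agree almost surely. This is impossible, because the joint density is positive and $q(\theta,\alpha)$ is not constant in $\theta$.

Two questions remain open. We do not know whether exact quantile matching, with an improper prior on a connected parameter space, forces a transitive group. Nor do we know whether matching to all orders forces a locally transitive group in real-analytic models, where the insertion (4.1) is unavailable.

## Appendix: Proof of Lemma 3.4

*Proof.* Take $S=T$, so that $\mathcal V$ is spanned by the components of $W$. Relations (3.2) and (3.3), and finite-dimensionality of $\mathcal V$, are preserved by non-singular affine changes of $T$. They are also preserved by changes of variable, under which $W$ transforms as a vector field and $h$ as a density.

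Near any point we may therefore work on an interval $I_0$ where
$$T=(x,\chi(x)),\qquad \chi''\ne0.$$
Call such a representation a *chart*. For $x_0\in I_0$, put
$$z=\chi'(x_0),\qquad \tau(x)=\chi(x)-\chi(x_0)-z(x-x_0).$$
For $\theta=\lambda(z,-1)$ we have $D_\theta=D_0-\lambda\tau'$.

*Step 1: rational dependence on $\theta$.* Equation (3.2) reads $D_\theta W_i+m_i=T_i$. This is a finite linear system for $(W_i,m_i)\in\mathcal V\times\mathbb R$, with coefficients affine in $\theta$. Along $\theta=\lambda(z,-1)$, take the unknown to be $(\lambda W_i,m_i)$. As $\lambda\to\infty$, the operator of the system tends to
$$(w,c)\longmapsto-\tau'w+c.$$
This limit is injective: if the image is zero, evaluation at $x_0$ gives $c=0$, and then $w=0$.

The system thus has full column rank for some $\theta$. By Cramer's rule, $W$ and $m$ agree with rational functions of $\theta$ on a dense open subset of $\mathcal N$. We use these to extend them beyond $\mathcal N$. Relations (3.2) and (3.3), with the symmetric matrix $g=\partial m/\partial\theta$, remain valid as rational identities.

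Substitute $\theta=\lambda(z,-1)$ and expand in powers of $1/\lambda$. The coefficients are rational in $z$, and the expansions may be differentiated term by term. They are valid apart from finitely many values of $z$, which we exclude. Injectivity of the limiting operator shows that $\lambda W$ and $m$ are bounded as $\lambda\to\infty$. The leading term of (3.2), evaluated at $x_0$, gives
$$m=T(x_0)+O(\lambda^{-1}).\tag{A.1}$$

It follows that $x$ and $\chi$ are rational functions of the slope $u=\chi'(x)$. Write $\rho(u)=dx/du=1/\chi''$, so that $d\chi/du=u\rho(u)$.

*Step 2: a functional equation.* For fixed $z$, all the remainders below lie in fixed finite-dimensional spaces. Put $\widetilde W=W_2-zW_1$, and let $\gamma$ be the coefficient of $\lambda^{-1}$ in $m_2-zm_1$. Comparing powers in (3.2) gives
$$W_1=-\frac{x-x_0}{\lambda\tau'}+O(\lambda^{-2}),\qquad \widetilde W=-\frac{\tau}{\lambda\tau'}+O(\lambda^{-2}),$$
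$$\tau'\widetilde W=-\frac{\tau}{\lambda}+\frac{\gamma-D_0(\tau/\tau')}{\lambda^2}+O(\lambda^{-3}).$$
At $x_0$, the function $\tau/\tau'$ vanishes and has derivative $1/2$. The last equation therefore gives $\gamma=1/2$.

Let $a_1=(1,0)$, $a_2=(-z,1)$ and $G_{ij}=a_i\cdot ga_j$. The chain rule gives $\partial m/\partial z=\lambda ga_1$ and $\partial m/\partial\lambda=-ga_2$. Using (A.1) and $\gamma=1/2$,
$$G_{11}=\frac{\rho(z)}{\lambda}+O(\lambda^{-2}),\qquad G_{12}=O(\lambda^{-2}),\qquad G_{22}=\frac1{2\lambda^2}+O(\lambda^{-3}).$$
For some constant $c_z$, the inverse matrix has entries
$$G^{11}=\frac{\lambda}{\rho(z)}+O(1),\qquad G^{12}=c_z\lambda+O(1),\qquad G^{22}=2\lambda^2+O(\lambda).$$
In this basis,
$$R=G^{11}W_1+G^{12}(\widetilde W+\tau'W_1)+G^{22}\tau'\widetilde W.$$
Reduce modulo $\mathcal E$, which contains $1$, $x-x_0$ and $\tau$, and let $\lambda\to\infty$. By (3.3),
$$\zeta_z:=\frac{x-x_0}{\rho(z)\tau'}+(c_z+2\kappa)\frac{\tau}{\tau'}-\frac{2\tau\chi''}{(\tau')^2}\in\mathcal E.\tag{A.2}$$

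*Step 3: in any chart, $\rho$ has no complex zero.* Since $\tau'=u-z$, equation (A.2) can be written
$$2\kappa=\frac{2}{\rho(u)(u-z)}-c_z+\frac{(u-z)\zeta_z-(x-x_0)/\rho(z)}{\tau}.\tag{A.3}$$
The right side is rational in $u$, and the left side does not depend on $z$.

Suppose that $\rho(u_0)=0$ for some $u_0\in\mathbb C$. As functions of $u$, both $x$ and $\chi$ are regular at $u_0$, and hence so is $\zeta_z$. The value of $\tau$ at $u_0$ is a rational function of $z$ whose second derivative is $\rho(z)$. It therefore vanishes for only finitely many $z$.

Choose distinct admissible values $z_1,z_2$ that avoid these zeros and $u_0$, and subtract the two versions of (A.3). The first term contributes
$$\frac{2(z_1-z_2)}{\rho(u)(u-z_1)(u-z_2)},$$
which has a pole at $u_0$. All other terms are regular there, a contradiction.

*Step 4: the curve is a parabola.* By Step 3, $1/\rho$ is a polynomial, of degree $\nu$ say. If $\nu=0$, then $\chi$ is quadratic.

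Otherwise let this polynomial have $j$ distinct complex roots. The rational function $H(u)=ux-\chi$ has second derivative $\rho$. Each root therefore has multiplicity at least three, and $H$ has $\nu-2j$ finite poles, counted with multiplicity. After subtraction of an affine function, $H$ has a zero of order $\nu-2$ at infinity. A non-zero rational function has as many zeros as poles on the Riemann sphere, so $\nu-2\le\nu-2j$. Hence $j=1$, and
$$\rho(u)=C(u-a)^{-\nu},\qquad a\in\mathbb R,\quad\nu\ge3.$$

The function $y=1/(u-a)$ is a smooth non-vanishing coordinate on $I_0$. Integration shows that $x$ is affine in $y^{\nu-1}$ and that $\chi-ax$ is affine in $y^{\nu-2}$. Thus $(y^{\nu-2},y^{\nu-1})$ gives another chart. Its slope is proportional to $y$, and its function $\rho$ is proportional to $y^{\nu-3}$. Step 3 forces $\nu=3$.

In either case there is a chart with $\chi=x^2/2$. In that chart, (A.2) says that $(c_z+2\kappa)(x-z)$ is a polynomial of degree at most two. It vanishes at $z$, so $\kappa$ is affine.

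*Step 5: the global model.* Every point now has a local coordinate $y$ in which $\mathcal E=\operatorname{span}(1,y,y^2)$ and $\log h\in\mathcal E$. Two such coordinates are affinely related on their overlap, since a polynomial whose square has degree at most two is affine. They can therefore be joined into one coordinate on the interval $I$. After reparameterisation,
$$f\propto\exp(\theta_1y+\theta_2y^2/2)\quad\text{on }y(I).$$

In this coordinate $\det(T',T'')$ is constant, so recursion (3.5) shows that $W_1$ is a polynomial. Choose $\theta\in\mathcal N$ with $\theta_2\ne0$. Comparison of degrees in
$$W_1'+(\theta_1+\theta_2y)W_1=y-m_1$$
shows that $W_1$ is a non-zero constant. But $W_1f=F_1$ tends to zero at both ends of the support, whereas $f$ has a positive limit at any finite end. Hence $y(I)=\mathbb R$, and the family is of type 4. □
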